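# Approximate and exact convexifiability of pseudoconvex polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract**

A quasiconvex quadratic function can be made convex by an increasing transformation of its values. We study what remains of this property in higher degree. We prove that a polynomial $f$ of degree at most $d$ ($d\ge2$) is pseudoconvex on an open convex set if and only if, on each compact convex subset $K$, the power $(f-\min_K f)^p$ agrees with a convex function up to a factor that tends to $1$ as $p\to\infty$. The factor is $1+O(p^{-1/(d-1)})$, with a constant depending on $f$ and $K$. If $f$ is pseudoconvex and bounded below on the whole space, one may take $K=\mathbb R^n$.

For compact $K$, large powers are exactly convex if $d\le3$, and in any degree if $K$ avoids a certain algebraic hypersurface. Some pseudoconvex quartics, however, admit no convexifying transformation. We also give an application to lower subgradients.

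**AMS Subject classification:** 26B25, 90C26, 14P10.

**Keywords:** Polynomials, quasiconvexity, pseudoconvexity, convex transformable functions, lower subdifferentiability.

## 1 Introduction

The question of which quasiconvex functions are increasing transforms of convex ones goes back to de Finetti [5] and Fenchel [6]. Criteria for smooth functions were given by Fenchel, by Kannai [10] and by Schaible and Zang [17]. Smoothness alone does not suffice: Krylov [11] exhibited a smooth quasiconvex function that no smooth strictly monotone transformation makes convex on any ball. On the other hand, convex preferences can be approximated by concavifiable ones [9].

For quadratic functions the answer is complete (see Schaible [16] and the book [2]). If $Q$ is quasiconvex but not convex on a solid convex set, then $-(\delta-Q)^{1/2}$ is convex there for a suitable constant $\delta$. Martínez-Legaz and Romano-Rodríguez [13, Remark after Theorem 2.4] used this fact to compute lower subgradients, in the sense of Plastria [14], as explicit multiples of the gradient.

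Less is known in higher degree. Schaible [15] studied criteria for generalized convexity of cubics. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1] treated polynomials that are quasiconvex on all of $\mathbb R^n$. They showed that those of odd degree are monotone functions of a linear form, and that the homogeneous ones of even degree are convex. Kurdyka and Spodzieja [12] convexify positive polynomials by means of a multiplier, which changes the level sets.

Our main result, Theorem 3.3, says that the convexifiability of quadratic functions extends to pseudoconvex polynomials of every degree if an arbitrarily small relative error is allowed. This holds on compact convex subsets of an open domain of pseudoconvexity. It holds on the whole space when the polynomial is pseudoconvex and bounded below there. The transformations are powers, and the error is measured after the transformation. In this form the property characterizes pseudoconvexity among polynomials, and it fails for the rational function $x_2/x_1$. The exponent $1/(d-1)$ in our error bound does not depend on the number of variables. For $d\ge6$ it cannot be raised above $1/(d-3)$; we do not determine its best value.

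We also study when the error can be removed. For this we show that a polynomial which is quasiconvex on an open set, and whose bordered Hessian is everywhere singular, depends on fewer variables. This extends to quasiconvex polynomials the theorem of Slot, Steurer and Wiedmer [18] on convex polynomials with vanishing Hessian determinant. It implies that Krylov's phenomenon cannot occur for polynomials.

Throughout, $\Omega\subset\mathbb R^n$ is a nonempty open convex set and $d\ge2$ is an integer. We put
$$\nu=\frac1{2d-1}.$$
The Hessian of $f$ at $x$ is $H(x)$, and $|\cdot|$ is the Euclidean norm. For a polynomial $a$ in one variable, $\|a\|=\max_{[0,1]}|a|$. Markov's inequality states that $\|a'\|\le2d^2\|a\|$ if $\deg a\le d$. The letter $C$ denotes positive constants that may change from line to line.

A differentiable function $f$ is *pseudoconvex* on a convex set if $f(y)<f(x)$ implies $\nabla f(x)^T(y-x)<0$ for $x,y$ in that set. Such a function is quasiconvex. We use three standard facts [2] about a $C^2$ function that is quasiconvex on $\Omega$. For $x,y\in\Omega$:

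- **(Q1)** If $f(y)\le f(x)$, then $\nabla f(x)^T(y-x)\le0$.
- **(Q2)** If $f(y)<f(x)$ and $\nabla f(x)\ne0$, then $\nabla f(x)^T(y-x)<0$.
- **(Q3)** If $\nabla f(x)^Tv=0$, then $v^TH(x)v\ge0$.

For a quasiconvex function $F(s,t)$ of two variables, (Q3) gives
$$\kappa:=F_{ss}F_t^2-2F_{st}F_sF_t+F_{tt}F_s^2\ge0. \tag{1}$$

**Definition 1.1** *Let $K$ be a nonempty convex set. A function $f$ is* convexifiable *on $K$ if $\varphi\circ f$ is convex on $K$ for some strictly increasing $\varphi:f(K)\to\mathbb R$.*

*If $f$ is bounded below on $K$, $g=f-\inf_Kf$ and $p\ge1$, the* convexity defect *$\gamma_p(f,K)$ is the infimum of the numbers $\gamma\ge0$ for which there is a convex function $h$ with*
$$(1-\gamma)\,g^p\le h\le g^p\quad\text{on }K.$$

Section 2 contains the inequality on which the rest depends. Section 3 deals with the behaviour of $\gamma_p$, Section 4 with exact convexifiability, and Section 5 with lower subgradients.

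## 2 A gradient inequality for quasiconvex polynomials

The first lemma says that, if a quasiconvex polynomial is almost constant along a line, then so is its transversal derivative. The reason is that the reciprocal of this derivative must be almost affine. The proof begins with the argument behind Glaeser's inequality for nonnegative functions [7].

**Lemma 2.1** *Let $M\ge1$ and let*
$$F(s,t)=a(s)+t\,q(s)+t^2R(s,t)$$
*be a polynomial of degree at most $d$ whose coefficients have absolute value at most $M$. If $q(0)=1$ and $F$ is quasiconvex on $[-1/M,1/M]^2$, then*
$$\|q-1\|\le C\,\|a\|^{1/(2d)},$$
*where $C$ depends only on $d$ and $M$.*

**Proof:** All implied constants depend only on $d$ and $M$. Put $\varepsilon=\|a\|^{1/2}$. Then $\varepsilon=O(1)$, and the coefficients of $a$ are $O(\varepsilon^2)$. At $t=0$ we have $F_s=a'$, $F_{ss}=a''$ and $F_t=q$. Hence, for $|s|\le1/M$,
$$\kappa(s,0)=O(\varepsilon^2),\qquad \kappa_t(s,0)=-W(s)+O(\varepsilon^2),$$
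where $W=q\,(2q'^2-qq'')$. By (1) and Taylor's formula,
$$0\le C\varepsilon^2-tW(s)+Ct^2\qquad(|s|,|t|\le1/M).$$
Take $t=\pm c\,\varepsilon$, with a constant $c>0$ small enough that $|t|\le1/M$. If $\varepsilon=0$, let $t\to0$ from both sides instead. We obtain $W=O(\varepsilon)$ on $[-1/M,1/M]$. Since $W$ has bounded degree, its coefficients are $O(\varepsilon)$.

Write $q=\sum q_js^j$ and, near $0$, $1/q=\sum c_js^j$. Thus $c_0=1$ and $c_1=-q_1$. We have $(1/q)''=W/q^4$, and the Taylor coefficients of $1/q^4$ up to order $d$ are $O(1)$. Therefore $c_j=O(\varepsilon)$ for $2\le j\le d$. Comparing coefficients in $q\cdot(1/q)=1$ gives $q_j=q_1q_{j-1}+O(\varepsilon)$, whence
$$q_j=q_1^{\,j}+O(\varepsilon)\qquad(1\le j\le d).$$
But $q_d=0$, because $\deg F\le d$. So $q_1=O(\varepsilon^{1/d})$, and then $q_j=O(\varepsilon^{1/d})$ for every $j\ge1$. □

**Corollary 2.2** *Let $f$ be a polynomial that is quasiconvex on $\Omega$, and let $x\in\Omega$ satisfy $\nabla f(x)\ne0$. If $f$ is constant on the line $x+\mathbb Rv$, then so is $\nabla f$.*

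**Proof:** Let $\nabla f(x)^Tw=1$. Lemma 2.1 applies to $F(s,t)=f(x+sv+tw)-f(x)$, with $M$ large and $a=0$. It gives $\nabla f(x+sv)^Tw=1$ for all $s$. The vectors $w$ considered span $\mathbb R^n$. □

**Theorem 2.3** *Let $f$ be a polynomial of degree at most $d$ that is quasiconvex on $\Omega$. Let $c,\theta\in(0,1]$, and let $x,y,z\in\Omega$ satisfy:*

1. *$f\ge0$ on $\operatorname{co}\{x,y,z\}$ and $f(x)>0$,*
2. *$f(z)\le f(x)$ and $\nabla f(x)^T(x-z)\ge c\,f(x)$,*
3. *$x+\alpha(y-x)+\beta(z-x)\in\Omega$ whenever $|\alpha|,|\beta|\le\theta$.*

*Then, with $\tau=\nabla f(x)^T(y-x)/f(x)$,*
$$\frac{f(y)}{f(x)}\ge1+\tau-C|\tau|^{1+\nu}, \tag{2}$$
*where $C$ depends only on $d$, $c$ and $\theta$.*

**Proof:** We may assume $f(x)=1$. Put $\tau_0=c\theta/(8d^2)$. For large $C$, the right side of (2) is negative whenever $|\tau|\ge\tau_0$. So we may assume $|\tau|\le\tau_0$, and then also $f(y)\le2$.

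Let
$$G(\alpha,\beta)=f\bigl(x+\alpha(y-x)+\beta(z-x)\bigr).$$
By 1. and quasiconvexity, $0\le G\le2$ on the triangle $\alpha,\beta\ge0$, $\alpha+\beta\le1$. Hence the coefficients of $G$ are bounded in terms of $d$. Put $\mu=\nabla f(x)^T(x-z)\ge c$ and
$$F(s,t)=G\Bigl(s,\frac{s\tau-t}{\mu}\Bigr)-1=a(s)+t\,q(s)+t^2R(s,t).$$
Then $a(0)=0$, $q(0)=1$ and $F(1,\tau)=f(y)-1$. The coefficients of $F$ are bounded in terms of $d$ and $c$. By 3., $F$ is quasiconvex on $[-c\theta/2,c\theta/2]^2$. Thus Lemma 2.1 applies.

We next show that $a(1)\ge\|a\|/2$. Let $s_1=1-|\tau|/(c\theta)$. For $0\le s\le s_1$, the point
$$x_s=x+s(y-x)+\frac{s\tau}{\mu}(z-x)$$
is a convex combination of $x$, $y$ and $x\pm\theta(z-x)$, so it belongs to $\Omega$. It satisfies $\nabla f(x)^T(x_s-x)=0$, and so $a(s)=f(x_s)-1\ge0$ by (Q2). On $[0,s_1]$ the function $a$ is therefore quasiconvex with a minimum at $0$, hence nondecreasing. By Markov's inequality, its oscillation on $[s_1,1]$ is at most $2d^2(1-s_1)\|a\|\le\|a\|/4$. It follows that $a(s_1)\ge3\|a\|/4$ and $a(1)\ge\|a\|/2$.

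Consequently,
$$f(y)-1-\tau=a(1)+\tau\,(q(1)-1)+\tau^2R(1,\tau)\ge\tfrac12\|a\|-C|\tau|\,\|a\|^{1/(2d)}-C\tau^2 .$$
The exponent conjugate to $2d$ is $1+\nu$, so Young's inequality gives (2). □

**Remark.** Let $Q$ be a quadratic function that is quasiconvex but not convex. At interior points of its domain, the matrix $H+\nabla Q\nabla Q^T/(2(\delta-Q))$ is positive semidefinite [2, th. 6.6]. This amounts to
$$Q(y)\ge Q(x)+\ell-\frac{\ell^2}{4(\delta-Q(x))},\qquad \ell=\nabla Q(x)^T(y-x).$$
Inequality (2) replaces this in higher degree. In both, the error is controlled by the linear term alone and is of higher order than that term.

## 3 Approximately convexifiable polynomials

We need a constant $c$ in Theorem 2.3 that does not degenerate near the minimum points or at infinity.

**Lemma 3.1** *Let $f$ be a polynomial that is pseudoconvex on $\Omega$. Let $P$ be a polytope contained in $\Omega$, or let $P=\Omega=\mathbb R^n$. Assume $\inf_Pf=0$. Then there is $c>0$ such that, for each $x\in P$ with $f(x)>0$, some $z\in P$ satisfies*
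$$f(z)\le f(x),\qquad\nabla f(x)^T(x-z)\ge c\,f(x).$$

**Proof:** We first reduce to the case where the sublevel sets of $f_{|P}$ are compact. Suppose that $P=\mathbb R^n$ and that $\{f\le t\}$ is unbounded. Then $\{f\le t+1\}$ is a solid closed convex set with a recession direction $v\neq0$. The polynomial $f$ is bounded, hence constant, on every half-line of direction $v$ in this set. Therefore $v^T\nabla f\equiv0$, and it suffices to prove the lemma for the restriction of $f$ to $v^\perp$. Repeating this step completes the reduction. In particular, $f(z_0)=0$ for some $z_0\in P$.

Suppose that no $c$ works. Then for every $\eta>0$ there is $x\in P$ with $f(x)>0$ such that
$$0\le\nabla f(x)^T(x-z)\le\eta f(x)\quad\text{for all }z\in P\text{ with }f(z)\le f(x). \tag{3}$$
Here the first inequality is (Q1). These conditions on $(x,\eta)$ are semialgebraic. By semialgebraic choice and Puiseux's theorem [3], there are an integer $r\ge1$ and a curve $x(s)$, defined for small $s>0$, that satisfies them with $\eta=s^r$ and is a convergent Laurent series with finitely many negative powers. Write
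$$f(x(s))=As^k(1+O(s)),\qquad A>0,\quad k\in\mathbb Z .$$

If $k=0$, the curve is bounded, so it converges to a point $\bar x\in P$ with $f(\bar x)=A>0$. Taking $z=z_0$ in (3) gives $\nabla f(\bar x)^T(\bar x-z_0)=0$. This contradicts pseudoconvexity.

Now let $k\ne0$. Choose $N$ so large that $x(s)=O(s^{-N})$ and $s^{N+1}|\nabla f(x(s))|=o(s^k)$. Choose $2N+1$ distinct positive numbers $\rho_j$ with $\rho_j^k<1$. The Vandermonde system
$$\sum_j\lambda_j\rho_j^{\,i}=i\qquad(-N\le i\le N)$$
has a solution, and the equation with $i=0$ reads $\sum_j\lambda_j=0$. Comparing Laurent coefficients, we get
$$s\,x'(s)=\sum_j\lambda_j\bigl(x(\rho_js)-x(s)\bigr)+O(s^{N+1}).$$
For small $s$ we have $f(x(\rho_js))<f(x(s))$, so (3) applies with $z=x(\rho_js)$. Taking the scalar product of the last identity with $\nabla f(x(s))$ yields
$$s\,\frac{d}{ds}f(x(s))=o(s^k).$$
But the left side equals $kAs^k(1+O(s))$, a contradiction. □

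**Proposition 3.2** *Let $f$ be a polynomial of degree at most $d$ that is pseudoconvex on $\Omega$, and let $K\subset\Omega$ be nonempty and convex. Assume either*

**(A)** *$K$ is compact, or*

**(B)** *$\Omega=\mathbb R^n$ and $f$ is bounded below on $\mathbb R^n$.*

*Put $m=\inf_Kf$. Then there are $C>0$ and $m'\le m$ such that, for all $x,y\in K$ with $f(x)>m'$,*
$$f(y)\ge f(x)+\ell-C\,\frac{|\ell|^{1+\nu}}{(f(x)-m')^{\nu}},\qquad\ell=\nabla f(x)^T(y-x). \tag{4}$$
*If (A) holds and $\nabla f$ does not vanish on $K$, one can take $m'<m$.*

**Proof:** In case (A), take a polytope $P\subset\Omega$ with $K\subset\operatorname{int}P$. In case (B), take $P=\mathbb R^n$. Put $m'=\inf_Pf$. In both cases a single $\theta$ satisfies condition 3. of Theorem 2.3 for all $x,y,z\in P$. Applying Lemma 3.1 and then Theorem 2.3 to $f-m'$ gives (4).

For the last assertion, a minimum point of $f$ on $K$ is a nonstationary interior point of $P$, so it does not minimize $f$ on $P$. □

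We can now prove the main result.

**Theorem 3.3** *For a polynomial $f$ of degree at most $d$, the following conditions are equivalent:*

1. *$f$ is pseudoconvex on $\Omega$,*
2. *$\gamma_p(f,K)=O(p^{-1/(d-1)})$ as $p\to\infty$, for every nonempty compact convex set $K\subset\Omega$,*
3. *$\gamma_p(f,K)\to0$ as $p\to\infty$, for every closed segment $K\subset\Omega$.*

*If $f$ is pseudoconvex and bounded below on $\mathbb R^n$, the estimate in 2. holds for every nonempty convex set $K$, including $K=\mathbb R^n$.*

**Proof:** 1.⇒2., and the final assertion. Let $K$ satisfy (A) or (B), and put $g=f-\inf_Kf$. For $x,y\in K$ with $g(x)>0$, let
$$u=\frac{g(y)}{g(x)},\qquad\tau=\frac{\nabla g(x)^T(y-x)}{g(x)} .$$
Since $f(x)-m'\ge g(x)$, inequality (4) gives
$$u\ge u_0:=1+\tau-C_0|\tau|^{1+\nu},$$
with $C_0$ independent of $x$ and $y$. Let $p\ge3$ be so large that $C_0p^{-\nu}\le1$. We claim that, for some $c_0>0$ depending only on $d$,
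$$u^p\ge1+p\tau-C_0\,p|\tau|^{1+\nu}+c_0\,p^2\tau^2\qquad\text{if }\tau>-1/p. \tag{5}$$

Suppose first that $\tau>0$. The polynomial $s\mapsto g(x+s(y-x))/g(x)-1$ is quasiconvex on $[0,1]$ and has positive derivative at $0$, so it increases from $0$ to $u-1$. Markov's inequality gives $u-1\ge\tau/(2d^2)$. Now (5) follows from $u\ge u_0$ and
$$u^p\ge1+p(u-1)+\tfrac12p(p-1)(u-1)^2 .$$

Suppose next that $-1/p<\tau\le0$. Then $1-2/p\le u_0\le1+\tau$, and Taylor's formula gives
$$u^p\ge u_0^p\ge1+p(u_0-1)+\tfrac12p(p-1)(1-2/p)^{p-2}\tau^2 .$$
Since $(1-2/p)^{p-2}\ge e^{-2}$, this proves (5).

With $\sigma=p|\tau|$, Young's inequality gives
$$C_0\,p^{-\nu}\sigma^{1+\nu}-c_0\sigma^2\le Cp^{-2\nu/(1-\nu)}=Cp^{-1/(d-1)}=:\varepsilon_p .$$
Hence $u^p\ge1+p\tau-\varepsilon_p$ when $\tau>-1/p$. The same holds when $\tau\le-1/p$, because $u\ge0$. This means that the affine function
$$h_x(y)=(1-\varepsilon_p)\,g(x)^p+p\,g(x)^{p-1}\nabla g(x)^T(y-x)$$
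minorizes $g^p$ on $K$. Let $h$ be the supremum of the zero function and of all the $h_x$ with $g(x)>0$. Then $h$ is convex and $(1-\varepsilon_p)g^p\le h\le g^p$ on $K$.

2.⇒3. is obvious.

3.⇒1. Let $K=[x,y]\subset\Omega$ and $g=f-\min_Kf$. For $w\in K$ we have
$$(1-\gamma_p(f,K))\,g(w)^p\le\max\{g(x),g(y)\}^p .$$
Taking $p$-th roots and letting $p\to\infty$ shows that $f$ is quasiconvex.

By (Q1), it remains to exclude the case where $f(y)<f(x)$ and $\nabla f(x)^T(y-x)=0$. In that case the polynomial $u(s)=g(x+s(y-x))/g(x)$ is nonconstant and at most $1$ on $[0,1]$. So $u(s)=1-As^k+O(s^{k+1})$ with $A>0$ and $k\ge2$. For every $\sigma\ge0$,
$$u\bigl(\sigma(Ap)^{-1/k}\bigr)^p\longrightarrow e^{-\sigma^k}\qquad(p\to\infty).$$
By 3., this limit is convex on $[0,\infty)$. That is impossible, since it is strictly decreasing and has derivative $0$ at the origin. □

**Remarks. 1.** The theorem is false for rational functions. The function $f(s,t)=t/s$ is pseudoconvex for $s>0$. In $K=[1,2]\times[0,1]$, consider the points $(1,\frac14)$ and $(2,\frac12(1+\sigma/p))$ and their midpoint. If $\gamma_p(f,K)\to0$, we would get $e^{2\sigma/3}\le\frac12(1+e^\sigma)$. This fails for small $\sigma>0$.

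**2.** Pseudoconvexity on $K$ alone is not enough. The function $f=2-st$ is pseudoconvex on the same rectangle and has minimum $0$ there. But $2^{-p}f(s,\sigma/p)^p$ tends to $e^{-s\sigma/2}$, which is not convex on $[1,2]\times[0,\infty)$.

The exponent in Theorem 3.3 is close to optimal.

**Proposition 3.4** *For each $d\ge6$ there are a polynomial $f$ of degree $d$, pseudoconvex on an open ball $\Omega$, a closed ball $K\subset\Omega$ and $c>0$ such that $\gamma_p(f,K)\ge c\,p^{-1/(d-3)}$ for all large $p$.*

**Proof:** Let $k=d-3$. For $s\in\mathbb R$ and $z\in\mathbb R^k$, with the convention $z_{k+1}=0$, put
$$q=1+\sum_{j=1}^kz_js^j,\qquad e_j=z_{j+1}-z_1z_j,\qquad S=\sum_{j=1}^ke_j^2 .$$
For a constant $M>0$ to be chosen, define
$$f(s,z,w)=t\,q+s^2(t^2+S),\qquad\text{where }t=w+M|z|^2 .$$
This polynomial has degree $d$.

We first prove pseudoconvexity near the origin. Regard $S$ for a moment as an independent variable. Near the origin, the equation $tq+s^2(t^2+S)=r$ has an analytic solution $t$, which vanishes when $r=S=0$. Substituting it in the right side of $t=r/q-s^2(t^2+S)/q$ shows that it has the form
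$$\Gamma=\frac rq-s^2\,(r^2E_1+S\,E_2),$$
where $E_1,E_2$ are analytic and equal to $1$ at the origin. From now on $S=S(z)$, so $\Gamma$ is a function of $(s,z,r)$. It does not depend on $M$.

Since $(1-z_1s)\,q=1+\sum_je_js^{j+1}$, we have
$$\frac1q=1-z_1s-\sum_je_j\frac{s^{j+1}}q .$$
Thus $|(1/q)_{ss}|\le\frac52\sqrt S$ near the origin. Also $|\nabla S|=O(\sqrt S)$. With $V=r^2+S$, it follows that near the origin
$$\Gamma_{ss}\le\tfrac54V-\tfrac74V=-\tfrac12V,\qquad\nabla_z\Gamma_s=O(\sqrt V),\qquad\nabla_z^2\Gamma=O(1).$$
So for large $M$ the function $\Gamma-M|z|^2$ is concave in $(s,z)$ near $0$, for all small $r$. Fix such an $M$. On a small ball $\Omega$ centred at the origin, $f_w>0$, and the sublevel sets of $f$ are given by $w\le\Gamma-M|z|^2$. They are convex, so $f$ is pseudoconvex on $\Omega$ by (Q2).

Let $K$ be a smaller concentric closed ball. Then $m=\min_Kf<0$. Fix $\sigma\in(0,\frac14]$ smaller than the radius of $K$. For small $b>0$, put $z=(b,b^2,\dots,b^k)$ and $\eta=b^{2k+1}$, so that $S(z)=b^{2k+2}$. The points
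$$x_\pm=(\pm\sigma,\;z,\;\mp\eta-M|z|^2)$$
belong to $K$, and $f$ vanishes at their midpoint. Moreover $f(x_\pm)=O(\eta)$ and
$$\tfrac12\bigl(f(x_+)+f(x_-)\bigr)\le-\eta b\sigma+\sigma^2(\eta^2+b^{2k+2})\le-\tfrac12\sigma b^{2k+2}.$$
We use the inequality $(1+\xi)^p\le1+p\xi+p^2\xi^2$, valid for $|p\xi|\le1$, with $\xi=f(x_\pm)/|m|$. For small $p\eta$ it gives
$$1-\gamma_p(f,K)\le1-\frac{\sigma}{2|m|}\,p\,b^{2k+2}+Cp^2b^{4k+2}.$$
Choose $b$ so that $p\,b^{2k}$ equals a sufficiently small positive constant. Then $p\eta\to0$ as $p\to\infty$, and $\gamma_p(f,K)$ is at least a positive multiple of $b^2$, hence of $p^{-1/k}$. □

## 4 Exactly convexifiable polynomials

For a polynomial $f$ that is quasiconvex on $\Omega$, and for $x\in\Omega$, we put
$$L_f=\{v\mid v^T\nabla f\equiv0\},\qquad N(x)=\{v\mid\nabla f(x)^Tv=0,\ v^TH(x)v=0\}.$$
By (Q3), $N(x)$ is the kernel of a positive semidefinite form on $\nabla f(x)^\perp$. It is a subspace containing $L_f$.

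The next two lemmas are classical in substance. See [4] for the first and [6,10] for the second.

**Lemma 4.1** *Let $f$ be a polynomial that is quasiconvex on $\Omega$, and let $K\subset\Omega$ be nonempty, compact and convex. If $N(x)=L_f$ for all $x\in K$, then $(f-\min_Kf)^p$ is convex on $K$ for all large $p$.*

**Proof:** For some $\lambda>0$, the matrix $H+\lambda\nabla f\nabla f^T$ is positive semidefinite throughout $K$. Otherwise there would be points $x_j\in K$ and unit vectors $v_j\in L_f^\perp$ with
$$v_j^TH(x_j)v_j+j\,(\nabla f(x_j)^Tv_j)^2<0 .$$
By (Q3), a cluster point $(x,v)$ would satisfy $0\ne v\in N(x)\cap L_f^\perp$, contrary to the hypothesis.

Let $g=f-\min_Kf$ and $p>2+\lambda\max_Kg$. Where $g>0$, the Hessian of $|g|^p$ is
$$p\,g^{p-1}\Bigl(H+\frac{p-1}{g}\nabla f\nabla f^T\Bigr),$$
and where $g=0$ it vanishes. So it is positive semidefinite on $K$. □

**Lemma 4.2** *Let a polynomial $f$ be convexifiable on $\Omega$, and let $x_0\in\Omega$ satisfy $\nabla f(x_0)\ne0$. Then there is an integrable function $\lambda$ on an interval around $f(x_0)$ such that, for almost every $r$ in this interval, $H(x)+\lambda(r)\nabla f(x)\nabla f(x)^T$ is positive semidefinite at every $x\in\Omega$ with $f(x)=r$. If $n=2$, then at these points*
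$$\det H+\lambda(r)\,\kappa\ge0. \tag{6}$$

**Proof:** Let $\varphi$ convexify $f$. The function $\chi(s)=f(x_0+s\nabla f(x_0))$ is an increasing diffeomorphism near $0$, and $\psi=\varphi\circ\chi$ is convex and strictly increasing there. On a small interval, $\psi$ therefore has a second-order Taylor expansion almost everywhere, $\psi''$ is integrable, and $\psi'$ lies between two positive constants. The same is then true of $\varphi=\psi\circ\chi^{-1}$. Put $\lambda=\varphi''/\varphi'$.

If $\varphi$ has such an expansion at $r=f(x)$, then the convex function $\varphi\circ f$ has one at $x$. Its quadratic part has matrix $\varphi'(r)(H+\lambda(r)\nabla f\nabla f^T)$, which must be positive semidefinite. Taking the determinant gives (6). □

The following theorem is the quasiconvex counterpart of the result of [18] mentioned in the Introduction. Its proof follows the rulings of a flat hypersurface, as in the cylinder theorem of Hartman and Nirenberg [8]. Corollary 2.2 allows us to treat all level sets at once.

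**Theorem 4.3** *Let $f$ be a nonconstant polynomial that is quasiconvex on $\Omega$. If the polynomial*
$$D_f=\det\begin{pmatrix}H&\nabla f\\ \nabla f^T&0\end{pmatrix}$$
*vanishes identically, then $L_f\ne\{0\}$.*

**Proof:** At a nonstationary point $x\in\Omega$, a vector $v\perp\nabla f(x)$ belongs to $N(x)$ if and only if $H(x)v$ is a multiple of $\nabla f(x)$. So $D_f(x)=0$ if and only if $N(x)\ne\{0\}$. Take a nonstationary point where $\dim N(x)$ is least. On a ball $U\subset\Omega$ around it, $\nabla f\ne0$ and $N(x)$ has constant dimension $k\ge1$. Hence $N(x)$ depends smoothly on $x\in U$.

We first show that $f$ is constant on $x+N(x)$ for $x\in U$. The differential of the map $(f,\nabla f/|\nabla f|)$ has kernel $N$. Its fibre $Z\subset U$ through $x$ is therefore a $k$-dimensional submanifold, with tangent space $N(x)$ at $x$. Consider the convex set
$$Z'=\{y\in U\mid\nabla f(x)^T(y-x)=0,\ f(y)\le f(x)\}.$$
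Applying (Q1) at $x$ and at $y$ gives $Z\subset Z'$. Conversely, by (Q2), each $y\in Z'$ satisfies $f(y)=f(x)$ and minimizes $f$ on $\Omega\cap(x+\nabla f(x)^\perp)$. So $\nabla f(y)$ is a nonzero multiple of $\nabla f(x)$. The multiple is positive because $Z'$ is connected. Thus $Z=Z'$. Being a convex submanifold, $Z$ is an open subset of $x+N(x)$, which proves our assertion.

By Corollary 2.2,
$$\nabla f(x+sv)=\nabla f(x)\qquad(x\in U,\ v\in N(x),\ s\in\mathbb R). \tag{7}$$
In particular, $N(x)\subset\ker H(x)$.

Let $v(x)\in N(x)$ be a smooth vector field. Fix $x\in U$, let $B$ be the Jacobian matrix of $v$ at $x$, and write $H=H(x)$. Differentiating $\nabla f^Tv=0$ and using $Hv=0$, we get $B^T\nabla f(x)=0$. So the range of $B$ lies in $\nabla f(x)^\perp$. Differentiating (7) with respect to $x$ gives $H(x+sv)(I+sB)=H$. Hence, for small $s$,
$$H(x+sv)=\sum_{j\ge0}(-s)^jHB^j .$$
The left side is a symmetric matrix depending polynomially on $s$. Therefore $B^TH=HB$, and $HB^j=0$ for all large $j$.

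Suppose that $HB^{j+1}=0$ for some $j\ge1$. Then, for every $w$,
$$(B^jw)^TH(B^jw)=w^THB^{2j}w=0 .$$
Since $B^jw\perp\nabla f(x)$, this gives $B^jw\in N(x)\subset\ker H$, and so $HB^j=0$. Descending to $j=1$, we find that the range of $B$ lies in $N(x)$.

Apply this to the columns of the orthogonal projection $\Pi(x)$ onto $N(x)$. Every partial derivative $\Pi'$ then satisfies $\Pi'=\Pi\Pi'$, and by symmetry $\Pi'=\Pi'\Pi$. Differentiating $\Pi^2=\Pi$ now gives $2\Pi'=\Pi'$. So $N(x)$ is a fixed subspace on $U$. Its vectors are orthogonal to $\nabla f$ on $U$, and hence belong to $L_f$. □

Applied to $f(x)-x_{n+1}$, the theorem shows that a polynomial which is convex on $\Omega$ and satisfies $\det H\equiv0$ has a constant directional derivative. For $\Omega=\mathbb R^n$ this is the result of [18].

**Corollary 4.4** *Let $f$ be a polynomial that is quasiconvex on $\Omega$. Then there is a nonzero polynomial $D$ such that, for every nonempty compact convex set $K\subset\Omega\setminus\{D=0\}$, the function $(f-\min_Kf)^p$ is convex on $K$ for all large $p$.*

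**Proof:** We may assume that $f$ is not constant. Write $f=f_0\circ\pi$, where $\pi$ is the orthogonal projection onto $L_f^\perp$. Then $f_0$ is quasiconvex on $\pi(\Omega)$ and $L_{f_0}=\{0\}$. By Theorem 4.3, $D=D_{f_0}\circ\pi$ is not the zero polynomial. Where $D\ne0$ we have $N(x)=L_f$, so Lemma 4.1 applies. □

For cubics no exceptional hypersurface is needed.

**Theorem 4.5** *Let $f$ be a polynomial of degree at most $3$ that is quasiconvex on $\Omega$. Then one of the following holds:*

1. *$f=c+l^3$, where $c\in\mathbb R$ and $l$ is a nonconstant affine function with a zero in $\Omega$,*
2. *for every nonempty compact convex $K\subset\Omega$, $(f-\min_Kf)^p$ is convex on $K$ for all large $p$.*

*In either case $f$ is convexifiable on every compact convex subset of $\Omega$. If $f$ is pseudoconvex on $\Omega$, then 2. holds.*

**Proof:** In case 1., $f$ is not pseudoconvex and $(f-c)^{1/3}$ is affine. So assume that 1. fails and that $f$ is not constant. By Lemma 4.1, it suffices to show that $x\in\Omega$ and $v\in N(x)$ imply $v\in L_f$. We may take $x=0$ and $f(0)=0$.

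Suppose first that $\nabla f(0)\ne0$. Then $f(sv)$ is a multiple of $s^3$, and it is nonnegative for small $|s|$ by (Q2). Hence it is zero. Let $\nabla f(0)^Tw=1$. By Corollary 2.2,
$$F(s,t):=f(sv+tw)=t+(r_0+r_1s)\,t^2+r_2t^3 .$$
Here $\kappa(0,t)=-4r_1^2t^3+O(t^4)$, so (1) forces $r_1=0$. Thus $v^T\nabla f(tw)=0$ for all $t$. The points $tw$ cover the complement of a hyperplane, so $v\in L_f$.

Suppose now that $\nabla f(0)=0$. Write $f=Q+T$, where $Q$ is a quadratic form and $T$ is a cubic form. By (Q3), $Q$ is positive semidefinite.

We claim that $Q\ne0$. Otherwise $T$ is quasiconvex on $\mathbb R^n$ by homogeneity, and so is $-T$, since $T$ is odd. The zero set $Z$ of $T$ is then a symmetric convex cone, that is, a subspace. It is a hyperplane, because $T$ changes sign. Each closed convex set $\{|T|\le r\}$ contains $Z$, so it is invariant under translations by $Z$. Hence $T$ is bounded, and so constant, on lines parallel to $Z$. This gives case 1., which we excluded.

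Next we show that $T(v)=0$. Otherwise, as $Q(v)=0$, the function $f$ is negative at a small multiple of $v$, and so on an open set $U\subset\Omega$. By quasiconvexity, $f(su)\le0$ for $u\in U$ and $0\le s\le1$. Then $Q\le0$ on $U$, which forces $Q=0$.

So $f$ vanishes on $\mathbb Rv$. For $w$ with $Q(w)=1$, we have
$$F(s,t):=f(sv+tw)=t^2+r_0s^2t+r_1st^2+r_2t^3 .$$
If $r_0\ne0$, then $\nabla f(sv)$ is nonzero and nonconstant for small $s\neq0$, contrary to Corollary 2.2. So $r_0=0$, and then $\kappa(0,t)=-6r_1^2t^4+O(t^5)$. By (1), $r_1=0$. Thus $v^T\nabla f$ vanishes on the open set $\{Q>0\}$, and $v\in L_f$. □

In degree four, exact convexifiability fails even under the strongest hypotheses of Theorem 3.3.

**Proposition 4.6** *For small $b>0$, the quartic*
$$F(s,t)=t\,(1+bs+b^2s^2)+s^4+s^2t^2+t^4$$
*is pseudoconvex and bounded below on $\mathbb R^2$, but it is not convexifiable on any neighbourhood of the origin.*

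**Proof:** For every $b$, the function $\kappa$ and its gradient vanish at the origin. For $b=0$, the quadratic part of $\kappa$ is $12s^2+2t^2$. So there is a disc $U$ centred at the origin such that, for all small $b$, $F_t>0$ on $U$ and $\kappa>0$ on $U\setminus\{0\}$. The Hessian of $s^4+s^2t^2+t^4$ is at least $2(s^2+t^2)I$. So for small $b$ the Hessian of $F$ is positive definite outside $U$. At the origin, the restriction of $F$ to the tangent line is $F(s,0)=s^4$.

It follows that every stationary point of the restriction of $F$ to a line is a strict local minimum of that restriction. This implies pseudoconvexity. Indeed, if $F(y)<F(x)$ and $\nabla F(x)^T(y-x)\ge0$, then $F$ would attain its maximum over $[x,y]$ at an interior point of the segment. Clearly $F$ is coercive, hence bounded below.

At the points $(0,t)$, as $t\to0$, we have $F=t+t^4$, $\det H\to-b^2$ and $0<\kappa=O(t^2)$. If $F$ were convexifiable near the origin, (6) would give $\lambda(r)\ge c/r^2$ for almost all small $r$, with $c>0$. This contradicts the integrability of $\lambda$. □

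**Remarks. 1.** Theorem 4.5 does not give convexifiability on $\Omega$ itself. On the open positive quadrant, $F=s^3-st$ has $\kappa=2st>0$, so it is pseudoconvex by the argument just given. But $\det H=-1$, and $\kappa$ has infimum $0$ on each positive level set. So (6) cannot hold.

**2.** The exceptional set in Corollary 4.4 can have codimension one. The level curves of $F=t(1+s+s^2+s^3)+s^4$ are
$$t=r(1-s)-(1-r)\,\frac{s^4}{1+s+s^2+s^3}.$$
They are concave for small $r$ and $s$, so $F$ is quasiconvex near the origin. On the line $s=0$ we have $\kappa=0$ and $\det H=-1$. By (6), $F$ is not convexifiable near any point of this line.

## 5 Lower subgradients of pseudoconvex polynomials

Following Plastria [14], we write $x^*\in\partial^-f_{|K}(x)$ if $f(y)\ge f(x)+x^{*T}(y-x)$ for all $y\in K$ with $f(y)<f(x)$. Let $Q$ be a quadratic function that is quasiconvex but not convex on a solid convex set $K$, and let $m$ be a lower bound for $Q$ on $K$. It is shown in [13] that
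$$\frac12\left(1+\Bigl(\frac{\delta-m}{\delta-Q(x)}\Bigr)^{1/2}\right)\nabla Q(x)\in\partial^-Q_{|\operatorname{int}K}(x)\qquad(x\in\operatorname{int}K).$$
The factor tends to $1$ as $Q(x)\to m$. The proof in [13] uses exact convexifiability, which by Proposition 4.6 is not available in general. A formula of the same kind nevertheless holds in every degree.

**Proposition 5.1** *Let $f$, $K$ and $m$ be as in Proposition 3.2.*

1. *There is a constant $\Lambda\ge1$ such that $\Lambda\nabla f(x)\in\partial^-f_{|K}(x)$ for all $x\in K$.*
2. *If $K$ is compact and $\nabla f$ does not vanish on $K$, there is $C>0$ such that*
$$\bigl(1+C\,(f(x)-m)^{1/(2d-1)}\bigr)\nabla f(x)\in\partial^-f_{|K}(x)\qquad\text{for all }x\in K .$$

**Proof:** Let $x,y\in K$ satisfy $\Delta:=f(x)-f(y)>0$. Then $\ell=\nabla f(x)^T(y-x)<0$ and $\Delta\le f(x)-m$. We claim that
$$\Delta\le\left(1+C\Bigl(\frac{f(x)-m}{f(x)-m'}\Bigr)^{\nu}\right)|\ell| .$$
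This is trivial if $|\ell|\ge\Delta$. Otherwise $|\ell|\le f(x)-m$, and it follows from (4).

The quotient in the claim is at most $1$, which proves 1. Under the hypotheses of 2. we have $m'<m$. The quotient is then at most $(f(x)-m)/(m-m')$, which proves 2. □

In 2., $m$ may be replaced by any lower bound for $f$ on $K$, such as those produced by the cutting plane algorithm of [14]. The cut taken at a point then approaches the ordinary tangent plane as the gap between the value at that point and the lower bound closes. The constants $\Lambda$ and $C$ depend on $f$ and $K$, and our proof does not give them explicitly.

## References

[1] Ahmadi, A. A., Olshevsky, A., Parrilo, P. A. and Tsitsiklis, J. N.: NP-hardness of deciding convexity of quartic polynomials and related problems, Math. Programming 137 (2013), pp. 453-476.

[2] Avriel, M., Diewert, W. E., Schaible, S. and Zang, I.: Generalized Concavity, Plenum Press, New York (1988).

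[3] Bochnak, J., Coste, M. and Roy, M.-F.: Real Algebraic Geometry, Springer Verlag (1998).

[4] Debreu, G.: Definite and semidefinite quadratic forms, Econometrica 20 (1952), pp. 295-300.

[5] de Finetti, B.: Sulle stratificazioni convesse, Ann. Mat. Pura Appl. 30 (1949), pp. 173-183.

[6] Fenchel, W.: Convex Cones, Sets and Functions, lecture notes, Princeton University (1953).

[7] Glaeser, G.: Racine carrée d'une fonction différentiable, Ann. Inst. Fourier 13 (1963), pp. 203-210.

[8] Hartman, P. and Nirenberg, L.: On spherical image maps whose Jacobians do not change sign, Amer. J. Math. 81 (1959), pp. 901-920.

[9] Kannai, Y.: Approximation of convex preferences, J. Math. Econom. 1 (1974), pp. 101-106.

[10] Kannai, Y.: Concavifiability and constructions of concave utility functions, J. Math. Econom. 4 (1977), pp. 1-56.

[11] Krylov, N. V.: A note on quasi-convex functions, arXiv:1711.07105 (2017).

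[12] Kurdyka, K. and Spodzieja, S.: Convexifying positive polynomials and sums of squares approximation, arXiv:1507.06191 (2015).

[13] Martínez-Legaz, J. E. and Romano-Rodríguez, S.: Lower subdifferentiability of quadratic functions, Mathematics Preprint Series No. 88, Universitat de Barcelona (1990).

[14] Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes, J. Optim. Theory Appl. 46 (1985), pp. 37-53.

[15] Schaible, S.: Quasi-concavity and pseudo-concavity of cubic functions, Math. Programming 5 (1973), pp. 243-247.

[16] Schaible, S.: Quasiconvex, pseudoconvex and strictly pseudoconvex quadratic functions, J. Optim. Theory Appl. 35 (1981), pp. 303-338.

[17] Schaible, S. and Zang, I.: On the convexifiability of pseudoconvex $C^2$-functions, Math. Programming 19 (1980), pp. 289-299.

[18] Slot, L., Steurer, D. and Wiedmer, M.: Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440 (2025).
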